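# The Comparison Cost of Model-Free Feature Screening and Rank Testing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rank-based screening of ultrahigh-dimensional grouped data is often accelerated by using a few quantiles in place of a full sort. This paper determines how much can be saved by any adaptive, randomized procedure that accesses continuous predictors through comparisons. (1) For $n$ i.i.d. observations, $T$ expected comparisons can be reproduced exactly by at most $T+4n$ expected comparisons with population quantiles. (2) In the balanced two-sample problem, the number of comparisons per observation needed for a given efficiency equals, within an additive constant, the least mean entropy of a random quantile grouping with that efficiency. (3) For $K$ nearly balanced classes and sparse signals visible with $m$ quantiles, we find the trade-off between sample size and comparisons for sure screening, up to constant factors. This assumes known signal parameters and growth conditions under which the $K\times m$ table is smaller than the required sample. (4) For balanced two-sample testing in $L^1$, with Hölder smoothness $\beta>1/4$ on the quantile scale, the best separation rate with $O(n)$ comparisons is $(n/\sqrt{\log n})^{-2\beta/(4\beta+1)}$. The unrestricted minimax rate needs order $n\log n$ comparisons. No lower bound uses a hardness conjecture.

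**Keywords:** feature screening; quantiles; rank tests; comparison complexity

**MSC:** 62G10; 62H30; 68Q17

## 1. Introduction

Feature screening is used when there are too many predictors to fit a joint model. A screening method must therefore detect weak dependence of unknown form while doing very little work on each predictor.

Following the sure independence screening of Fan and Lv [1], several model-free methods were developed for a categorical response. Mai and Zou [2] used Kolmogorov distances, Cui et al. [3] used a mean-variance index, and Xie et al. [4] gave a category-adaptive index. Chen and Lu [5] thresholded each predictor at a grid of quantiles and combined the resulting chi-square statistics. With a fixed grid, their method is invariant under increasing transformations and costs $O(np)$ for $n$ observations of $p$ predictors. It was motivated by multimodal predictors and allows the number of classes to grow. They left the choice of the number of quantiles open.

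A fixed grid misses dependence that cancels between its points, and a finer grid costs more. This raises a more basic question. Can any model-free procedure be statistically optimal at linear cost, and can anything do substantially better than quantile thresholding?

Optimal sample sizes are known for smooth densities [6,7] and, at all confidence levels, for contingency tables [8]. Recent work attains minimax rates in subquadratic time [9,10], but does not rule out linear time. Comparison lower bounds such as those in [11] concern the computation of a specified quantity, so they do not exclude a cheaper statistic with the same power. Two works are closer to ours. Malloy and Nowak [12] found the number of measurements needed for sparse recovery with a known null law, charging once for each observation. Diakonikolas et al. [13] tested uniformity on $m$ symbols with $O(\sqrt{m\log m}/\varepsilon^2)$ bits of communication, and proved lower bounds for one-pass protocols. A square root of a logarithm thus already appears in their setting. A rank procedure, however, can compare observations with one another and revisit them in any order.

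In this paper we answer the question for all such procedures. First, we show that thresholding at population quantiles can simulate every comparison procedure under the null, with an overhead of four queries per observation. Second, we deduce the relation between cost and efficiency for balanced two-sample rank tests. Third, we construct a screening procedure and prove that its cost has optimal order under Conditions (C1)–(C3) below. To our knowledge, these are the first matching upper and lower bounds on the comparison cost of these problems.

Several tools are borrowed. The simulation uses Stanley's transfer map [14] and a digit count like that of Han and Hoshi [15]. It is related to the entropy method for sorting [16,17] and to the study of coordinate windows by Aires and Kahn [18]. The procedure uses the quadratic statistic of [19], Levin's work investment strategy (see [20]), and sequential elimination [12]. The lower bound starts from Ingster's random perturbations [6].

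Section 2 gives the procedure, its theory and two extensions. Section 3 works out examples, and Section 4 concludes. All proofs are in Appendix A.

## 2. A Feature Screening Procedure with Optimal Cost

Let $(Y_i,X_{i1},\dots,X_{ip})$, $i\le n$, be i.i.d. rows, with $Y\in\{1,\dots,K\}$, $K\ge2$, and $\pi_k=P(Y=k)$. Each $X_j$ has a continuous distribution function $F_j$, and $U_j=F_j(X_j)$.

A *comparison procedure* receives the labels, a random seed and unlimited computation for free. It learns about the predictors only by asking whether $X_{ij}<X_{i'j}$, at unit cost. Each question may depend on all earlier answers, including those for other predictors. A *quantile query* asks whether $U_{ij}<\tau$ for a chosen $\tau\in(0,1)$. Reading the next binary digit of $U_{ij}$ is one quantile query. The following result underlies all our lower bounds on cost.

**Theorem 1.** *Let $U_1,\dots,U_n$ be i.i.d. uniform and independent of a procedure's free information. Suppose that the procedure makes $T$ comparisons or quantile queries, involving $\nu$ distinct observations, with $ET<\infty$. All its answers can be reproduced, almost surely, by adaptively reading the first $D_i$ binary digits of each $U_i$, where*

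$$E\sum_iD_i\le ET+4E\nu\le \min(ET+4n,\ 9ET).$$

We measure the dependence visible with $m$ quantiles by

$$\Delta_m(j)=\inf_{\mathcal P}\sum_{k=1}^K\pi_k\sum_{I\in\mathcal P}\big|P(U_j\in I\mid Y=k)-|I|\big|.$$

The infimum is over finite partitions of $(0,1)$ into intervals of length at most $1/m$. This is a total variation counterpart of the chi-square index in [5], and it involves no moment or smoothness assumption.

The procedure seeks at most $s$ predictors with $\Delta_m(j)\ge\varepsilon$, with failure probability $\delta$. Put $L=\log(s/\delta)$. Below, $C_0$ and $C_1$ are large constants and $c_2$ is from Condition (C1).

**Step 1 (cells).** Divide the rows into three nearly equal parts. Let $M\in[4m,8m)$ be a power of two and $t_0=\lceil4L+4\log(20m)\rceil$. For each predictor, sort $Mt_0$ entries of the first part and cut after every $t_0$-th, obtaining $M$ cells. The second part supplies *labeled* rows. The third, with its labels erased, is dealt evenly among the classes as *reference* rows.

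**Step 2 (trials).** Let $B\le KM$ be a power of two. List the $KM$ class–cell pairs class by class. Cut the list into $G=\lceil KM/B\rceil$ blocks of length $B$, the last possibly shorter.

A *trial of intensity $\lambda$* takes, for each class, independent Poisson$(\lambda M)$ numbers of unused labeled and reference rows. Let $A_e,A'_e$ be the two counts at the pair $e$, and let $\Sigma_e=A_e+A'_e$. The trial flags a block $\omega$ if

$$\sum_{e\in\omega}\{(A_e-A'_e)^2-\Sigma_e\}>\Big\{8\sum_{e\in\omega}\Sigma_e(\Sigma_e-1)\Big\}^{1/2}. \tag{1}$$

Counts are computed only for the blocks selected in Step 3. Each entry is first placed, by binary search, among the endpoints of the selected blocks of its class. Its cell is found only if it lies in one of those blocks.

**Step 3 (the test $\mathcal T(L',B)$).** For $l\ge0$ set

$$x_l=\frac{2^l\varepsilon}{4c_2},\qquad \theta_l=32\cdot2^l(l+1)^3,\qquad q_l=\Big\lceil\frac{\theta_lL'}G\Big\rceil,\qquad \lambda_l=\frac{C_0\max(x_l^{-2},x_l^{-1})}{\sqrt B}.$$

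For each level $l$ with $x_l\le M$, perform $q_l$ rounds. In a round, select each block independently with probability $\rho_l=\theta_lL'/(Gq_l)$, and run $C_0(l+1)$ trials of intensity $\lambda_l$. A selected block casts a vote if a majority of the trials flag it. Reject independence if some level $l$ receives at least $4(l+1)L'$ votes.

**Step 4 (elimination).** Put $L_t=2^t(L+2)$ and

$$b_0=\max\Big\{\frac{Km\log(1+L/K)}{L\log m},\Big(\frac{C_1Km}{n\varepsilon^2}\Big)^2\Big\},\qquad b_t=\min\Big\{2^tb_0,\max\Big(1,\frac{Km}{2^tL}\Big)\Big\}\quad(t\ge1).$$

Let $B_t$ be the largest power of two not exceeding $b_t$. At stage $t=0,1,\dots$, keep only those surviving predictors for which $\mathcal T(L_t,B_t)$ rejects. Stop after the first stage with $L_t\ge\log(4p/\delta)$, and return the survivors as $\widehat{\mathcal A}$. All predictors share the same allocation of rows. If the rows run out, return the empty set.

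**Remark 1.** *The procedure has order $m$ quantiles available, but it discards most entries after a few comparisons when few blocks are selected. Small blocks use more rows, while large blocks require more entries to be placed precisely.*

### 2.1. Theoretical Properties

We begin with the choice of quantiles for a given direction of departure. Take $p=1$, $K=2$ and $\pi_1=\pi_2=1/2$, and code the labels as $\xi_i=\pm1$. Let $h\in L^2(0,1)$ have mean zero and norm one. Local alternatives in direction $h$ have score

$$S_n=n^{-1/2}\sum_i\xi_ih(U_i).$$

The *efficiency* of a square-integrable statistic is its squared correlation with $S_n$ under independence. Under joint asymptotic normality and convergence of second moments, its limit is the Pitman efficiency [21]. Let $e_h(R)$ be the limit superior of the best efficiency attainable with at most $Rn$ expected comparisons under independence.

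For an interval partition $\mathcal P$, let $h_{\mathcal P}$ be the function obtained by averaging $h$ on each interval, and let $H(\mathcal P)=\sum_I|I|\log_2(1/|I|)$. Define

$$\mathcal E_h(R)=\sup\{E\|h_{\mathcal P}\|_2^2:\ EH(\mathcal P)\le R\},$$

where $\mathcal P$ is drawn at random from finitely many finite interval partitions.

**Theorem 2.** *In this balanced two-sample problem, for every $h$ and every $R\ge2$,*

$$\mathcal E_h(R-2)\le e_h(R)\le\mathcal E_h(R+4).$$

*Moreover, $e_h(R)=1$ for some finite $R$ if and only if, up to null sets, $h$ is constant on the intervals of a countable partition with finite entropy.*

Thus no adaptive scheme improves on quantile grouping by more than six comparisons per observation. The cost of a grouping is governed by its entropy.

We now turn to screening. Fix $0<c_1\le1\le c_2$ and $\eta\in(0,4)$. The constants $c$, $C$, $m_0$ and those implied by $\asymp$ depend only on these numbers.

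(C1) $c_1/K\le\pi_k\le c_2/K$ for all $k$.

(C2) $1\le s\le d\le\sqrt p$ and $1/p\le\delta\le1/20$.

(C3) $m\ge m_0$, $L\le K\sqrt m$ and $KmL\le\varepsilon^{-4+\eta}$.

Condition (C1) is the balance condition of [5]. The last part of (C3) makes the required sample larger than the $K\times m$ table.

Consider all laws satisfying (C1) in which a set $\mathcal A$ of at most $s$ predictors has $\Delta_m(j)\ge\varepsilon$, and each other predictor is independent of $Y$. Dependence among predictors is arbitrary. A procedure is *sure* if

$$P(\mathcal A\subseteq\widehat{\mathcal A},\ |\widehat{\mathcal A}|\le d)\ge1-\delta$$

under every such law. Let $T^*(n)$ be the infimum, over sure procedures, of the worst-case expected number of comparisons divided by $p$. Write

$$n^*=\frac{\sqrt{Km\log p}+\log p}{\varepsilon^2},\qquad N=\frac{\sqrt{KmL}}{\varepsilon^2}.$$

**Theorem 3.** *Assume (C1)–(C3).*

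1. *If $n\le cn^*$, no procedure is sure, whatever its cost.*
2. *If $n\ge Cn^*$, then*
$$T^*(n)\asymp\Psi:=\frac{N^2\log m}{n}+N\sqrt{\log m\,\log(1+L/K)}. \tag{2}$$

*Steps 1–4 attain (2) and return $\widehat{\mathcal A}=\mathcal A$ with probability at least $1-\delta$. The lower bound holds even if quantile queries are also allowed.*

Part 1 is a standard argument of the kind used in [6,8]. It shows that (2) covers every feasible sample size, up to a constant factor. Part 2 tells us when linear cost is compatible with the optimal sample size.

**Corollary 1.** *Along a sequence of problems satisfying (C1)–(C3) and $\log p\le Km$, let $Cn^*\le n=O(n^*)$. Sure screening with $O(np)$ expected comparisons is possible if and only if*

$$L\,\log m\,\log(2+L/K)=O(\log p).$$

### 2.2. Extensions

**Smooth two-sample problems.** Take one predictor and two equally likely classes, and let $g$ be the density of $U$ given $Y=1$. Suppose that $g-1$ has Hölder-$\beta$ norm at most one. We test $g\equiv1$ against $\|g-1\|_1\ge\varepsilon$, with both error probabilities at most $1/20$.

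**Corollary 2.** *Fix $\beta>1/4$ and put $N_\beta=\varepsilon^{-2-1/(2\beta)}$. For small $\varepsilon$ and $n\ge CN_\beta$, the least worst-case expected number of comparisons has order*

$$N_\beta\sqrt{\log N_\beta}+N_\beta^2(\log N_\beta)/n,$$

*with constants depending on $\beta$. Hence the minimax separation $n^{-2\beta/(4\beta+1)}$ requires order $n\log n$ comparisons. With a budget of order $n$, the optimal separation has order $(n/\sqrt{\log n})^{-2\beta/(4\beta+1)}$.*

The obvious linear-cost method sorts a subsample of size $n/\log n$. It is therefore suboptimal.

**Operations other than comparisons.** One might try to escape these bounds by hashing, bucketing or arithmetic. This fails when the marginal distributions are unrestricted. The argument uses Ramsey's theorem, as in [22,23].

**Corollary 3.** *Fix $k_0$ and a countable list of Borel functions, each with at most $k_0$ real arguments and finitely many values. Suppose that one unit of cost buys the value of a listed function at distinct entries of one predictor. The lower bounds in (2) and Corollary 2 remain valid, with constants depending also on $k_0$.*

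## 3. Examples

The following examples are analytic consequences of the theorems.

**Example 1 (Wilcoxon scores).** For $h(\tau)=\sqrt3(2\tau-1)$, Jensen's inequality gives

$$1-\|h_{\mathcal P}\|_2^2=\sum_I|I|^3\ge4^{-H(\mathcal P)},$$

with equality for equal intervals. By Theorem 2,

$$4^{-R-4}\le1-e_h(R)\le4^{-R+3}\qquad(R\ge2).$$

No procedure with linearly many comparisons is fully efficient in this direction. For an efficiency loss of $\alpha$, about $\alpha^{-1/2}$ equally spaced quantiles are optimal, within a bounded number of comparisons per observation.

**Example 2 (polynomial dimension).** In Corollary 1, fix $K$ and let $p$, $s$ and $m$ be positive powers of $n$. Then $T^*(n)\asymp n\log n$. Every sure procedure costs as much, in order, as sorting every predictor.

**Example 3 (exponential dimension).** In Corollary 1, fix $K$ and let $s/\delta$ be a positive power of $n$. Take $\log p\asymp n^a$ and $m\asymp n^b$, where $0<a<b$ and $a+2b<2$. Then

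$$T^*(n)\asymp n^{1-a/2}\log n\sqrt{\log\log n}=o(n).$$

**Example 4 (many classes).** In Theorem 3(2), let $K\ge L$ and $n\ge K\sqrt{m\log m}/\varepsilon^2$. Then $T^*(n)\asymp L\sqrt{m\log m}/\varepsilon^2$, which does not depend on $K$.

## 4. Conclusions

For balanced two-sample rank tests, quantile grouping is optimal within an additive constant per observation. For sure screening under (C1)–(C3), formula (2) gives the optimal cost, which can be sublinear or as large as the cost of sorting.

Our cost counts accesses to the predictors and not the remaining arithmetic. The procedure needs $m$, $\varepsilon$ and $s$, and its constants have not been tuned. The lower bounds concern continuous predictors, so they do not apply to radix methods on data of fixed precision. Tables larger than the required sample are not covered.

## Appendix A. Proofs of the Main Results

If $Z$ is Poisson, or a sum of independent Bernoulli variables, with mean $\mu$, then Chernoff's bounds give

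$$P(Z\le\mu/2)\le e^{-\mu/8},\qquad P(Z\ge v)\le2^{-v}\quad(v\ge6\mu). \tag{A1}$$

Under (C3), taking $m_0$ large makes $\varepsilon$ as small as needed. We also have

$$\varepsilon^{-2}\ge\sqrt{KmL}\,\varepsilon^{-\eta/2},\qquad \log(KmL)\le4\log(1/\varepsilon). \tag{A2}$$

### A.1. Simulation by Quantile Queries

**Lemma A1.** *Let $O\subseteq(0,1)^\nu$ be a nonempty set defined by bounds $a_i<u_i<b_i$ and some constraints $u_l<u_i$. Let $U$ be uniform on $O$. Let $J_i$ be the open interval in which $U_i$ can move within $O$ when the other coordinates are fixed. With $\gamma$ denoting Euler's constant,*

$$\sum_iE\log(1/|J_i|)\le\log(1/\operatorname{vol}O)+\gamma\nu.$$

**Proof.** Write $l\to i$ if $u_l<u_i$ is a constraint. Since $O$ is nonempty, we may number the coordinates so that $l\to i$ implies $l<i$. Set

$$z_i=u_i-\max(\{a_i\}\cup\{u_l:l\to i\}).$$

This triangular map is a volume-preserving bijection of $\mathbb R^\nu$. By induction, each coordinate $u_i(z)$ of its inverse is convex. The image of $O$ is therefore the convex set $\{z:z_i>0,\ u_i(z)<b_i\text{ for all }i\}$, and $Z=z(U)$ is uniform on it.

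By Prékopa's theorem, $P(Z_i>x)=e^{-\Phi(x)}$ with $\Phi$ convex. Since $\Phi(0)=0$, the density $f_i$ of $Z_i$ satisfies

$$xf_i(x)=x\Phi'(x)e^{-\Phi(x)}\ge\Phi(x)e^{-\Phi(x)}$$

almost everywhere on its support. The variable $\Phi(Z_i)$ is standard exponential, so

$$E\log Z_i+E\log f_i(Z_i)\ge-\gamma-1.$$

Given the other coordinates of $U$, $Z_i$ is uniform on $(0,|J_i|)$. Hence $E\log Z_i=E\log|J_i|-1$. Subadditivity of differential entropy now gives

$$\log\operatorname{vol}O\le-\sum_iE\log f_i(Z_i)\le\sum_iE\log|J_i|+\gamma\nu.\qquad\square$$

**Proof of Theorem 1.** Condition on the free information. Maintain the open dyadic interval $I_i$ determined by the digits of $U_i$ read so far. To compare $U_i$ with $U_l$, repeatedly refine the longer of $I_i,I_l$ until they are disjoint, breaking ties arbitrarily. To compare $U_i$ with $\tau$, refine $I_i$ until it excludes $\tau$. This reproduces every answer. Intersecting dyadic intervals are nested, so whenever $I_i$ is refined, it contains a number with which $U_i$ is compared.

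Condition also on the complete transcript of the original procedure. The $\nu$ observations involved are uniform on a set $O$ as in Lemma A1, and the transcript has probability $\operatorname{vol}O$. The other observations have $D_i=0$.

No number compared with $U_i$ lies in $J_i$. Thus $D_i>t$ forces $U_i$ to be within $2^{-t}$ of an endpoint of $J_i$. Given the other coordinates, $U_i$ is uniform on $J_i$, so the conditional mean of $D_i$ is at most

$$\sum_{t\ge0}\min(1,2^{1-t}/|J_i|)\le\log_2(1/|J_i|)+3.$$

By Lemma A1, the mean of $\sum_iD_i$ given the transcript is at most

$$\log_2(1/\operatorname{vol}O)+(3+\gamma/\log2)\nu.$$

The transcripts form a binary prefix code, so $E\log_2(1/\operatorname{vol}O)\le ET$. Finally, $3+\gamma/\log2<4$ and $\nu\le\min(n,2T)$. $\square$

### A.2. Efficiency

**Proof of Theorem 2.** *Upper bound.* Apply Theorem 1, and let $\mathcal F$ be generated by the labels, the seed and the digits read. Given $\mathcal F$, the $U_i$ are independent and uniform on their final intervals $I_i$. Let $\bar h_i$ be the mean of $h$ on $I_i$. For $i\ne l$,

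$$E(\xi_i\xi_l\bar h_i\bar h_l)=E\{\xi_i\xi_lh(U_i)h(U_l)\}=0.$$

Every $\mathcal F$-measurable statistic therefore has efficiency at most

$$E\{E(S_n\mid\mathcal F)^2\}=n^{-1}\sum_iE\bar h_i^2.$$

With everything except $U_i$ fixed, the possible intervals $I_i$ form a countable partition $\mathcal P_i$, up to a null set. We have $EH(\mathcal P_i)=ED_i$ and $E\|h_{\mathcal P_i}\|_2^2=E\bar h_i^2$. Choosing $i$ uniformly gives a random partition with mean entropy at most $R+4$. Truncating it at dyadic depth $t$ leaves finitely many possibilities and does not increase the entropy. Letting $t\to\infty$, martingale convergence gives $e_h(R)\le\mathcal E_h(R+4)$.

*Lower bound.* Take an admissible random partition with $EH(\mathcal P)\le R-2$. Sort $\lceil\sqrt n\rceil$ observations to estimate its finitely many endpoints, at cost $o(n)$. For each remaining observation, draw an independent copy $\mathcal P_i$ and search among its estimated endpoints. Use the Gilbert–Moore search tree [24], in which an interval $I$ has depth less than $\log_2(1/|I|)+2$.

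The probability of misplacing an observation tends to zero. The expected cost is thus at most $Rn$ for large $n$. Assign to each observation the mean of $h$ on the interval found. Since the $\xi_i$ are independent signs, the resulting signed sum, divided by $\sqrt n$, differs by $o(1)$ in $L^2$ from $n^{-1/2}\sum_i\xi_ih_{\mathcal P_i}(U_i)$. The latter has efficiency $E\|h_{\mathcal P}\|_2^2$.

*Full efficiency.* Suppose that $h$ is constant on the intervals of a partition with entropy $H<\infty$. Keep finitely many of these intervals and use the gaps between them as the other cells. This coarsening does not increase entropy. Hence $\mathcal E_h(H)=1$ and $e_h(H+2)=1$.

Conversely, let $e_h(R)=1$. The upper bound and Markov's inequality give partitions $\mathcal P_t$ with entropies bounded by some $H$ and $\|h-h_{\mathcal P_t}\|_2\to0$. Their intervals shorter than $2^{-l}$ have total length at most $H/l$. List the intervals by decreasing length, and pass to a subsequence along which each pair of endpoints converges. The limiting intervals are disjoint and have total length one. Their entropy is at most $H$ by Fatou's lemma, and $h$ is almost everywhere constant on each. $\square$

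### A.3. Upper Bound in Theorem 3

We first analyze the procedure with an unlimited supply of rows, and then bound the probability of running out.

**Lemma A2.** *Let the counts in (1) be independent Poisson variables with means $\mu_e,\mu'_e$, and let $|\omega|\le B$. If $\mu=\mu'$, the block is flagged with probability at most $1/4$. It is flagged with probability at least $3/4$ if $C_0$ is large and*

$$\max_e\mu'_e\le8\lambda,\qquad \|\mu-\mu'\|_1\ge\lambda Bx,\qquad \lambda\sqrt B\ge C_0\max(x^{-2},x^{-1}).$$

**Proof.** Write (1) as $Z>\sqrt{8V}$. If $\mu=\mu'$, then given the totals, $A_e-A'_e$ is a sum of $\Sigma_e$ independent signs. So $Z$ has conditional mean zero and variance $2V$, and Chebyshev's inequality applies.

In general, put $\zeta=\|\mu-\mu'\|_2$ and $\sigma=\|\mu+\mu'\|_2$. Poisson moments give $EZ=\zeta^2$, $EV=\sigma^2$ and

$$\operatorname{Var}Z=2\sigma^2+4\sum_e(\mu_e+\mu'_e)(\mu_e-\mu'_e)^2\le2\sigma^2+4\sigma\zeta^2.$$

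The assumptions imply $\zeta\ge\lambda\sqrt Bx$. Hence $\zeta^2\ge C_0\lambda\sqrt B$ and $\zeta\ge C_0$. It follows that $\sigma\le16\lambda\sqrt B+\zeta\le17\zeta^2/C_0$. Apply Chebyshev's inequality to $Z$ and Markov's inequality to $V$. $\square$

Call the cells *good* if each has marginal probability at most $1/m$.

**Lemma A3.** *Let $L'\ge1$ and condition on the cells. The test $\mathcal T(L',B)$ rejects for a null predictor with probability at most $e^{-L'}$. If the cells are good, it fails to reject for an active predictor with probability at most $e^{-L'}$. For any predictor and any cells, its expected cost is at most*

$$C\varepsilon^{-2}\{KmB^{-1/2}\log(1+L'/K)+L'B^{1/2}\log m\}. \tag{A3}$$

*Each class needs a Poisson number of rows of each kind, with mean at most*

$$CK^{-1}\varepsilon^{-2}\{KmB^{-1/2}+L'B^{1/2}\}. \tag{A4}$$

**Proof.** *Errors.* Put $u_l=2^{-l-1}(l+1)^{-2}$, so that $\theta_lu_l=16(l+1)$. For a large integer $C_0$, majority voting reduces either error in Lemma A2 to at most $u_l/24$. By Poissonization, votes are independent across blocks and rounds.

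Under the null, level $l$ has at most $\tfrac23(l+1)L'$ expected votes. By (A1), the rejection probability is at most $\sum_l2^{-4(l+1)L'}\le e^{-L'}$.

Now take an active predictor with good cells. Let $P_k(b)$ and $P(b)$ be the conditional and marginal probabilities of cell $b$, and set

$$x(\omega)=\frac MB\sum_{(k,b)\in\omega}|P_k(b)-P(b)|\le M.$$

By (C1) and $G\le2KM/B$, the average of $x(\omega)$ over blocks is at least $\varepsilon/(2c_2)=2x_0$. Let $v_l$ be the fraction of blocks with $x(\omega)\ge x_l$. Averaging the inequality

$$x(\omega)\le x_0+\sum_lx_l\,1\{x(\omega)\ge x_l\}$$

gives $\sum_l2^lv_l\ge1$. Since $\sum_l2^lu_l<1$, some level has $v_l\ge u_l$. Lemma A2 applies to the corresponding blocks, because $\lambda_lMP(b)\le8\lambda_l$. That level has at least $\theta_lL'u_l/2=8(l+1)L'$ expected votes, and (A1) gives the claim.

*Resources.* There are $O(\log(1/\varepsilon))$ levels. Consequently,

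$$\sum_l(l+1)\theta_l\lambda_l\le CB^{-1/2}\{\varepsilon^{-2}+\varepsilon^{-1}\log^5(1/\varepsilon)\}\le CB^{-1/2}\varepsilon^{-2}. \tag{A5}$$

A round uses $C_0(l+1)\lambda_lM$ expected rows of each kind per class. Since $q_l\le1+\theta_lL'B/(KM)$, (A5) gives (A4).

If $B<M$ and a class has $y$ selected blocks, the first search costs at most $\lceil\log_2(2y+1)\rceil\le3\log_2(1+y)$. If $B\ge M$, this search is unnecessary. By Jensen's inequality, the expected cost of one entry is at most

$$3\log_2(1+\rho_lM/B)\,1\{B<M\}+\rho_l\log_2M.$$

If $q_l>1$, then $\rho_l>1/2$, and the first term is at most a constant times the second. If $q_l=1$ and $B<M$, then $\rho_lM/B=\theta_lL'/K$, and the first term is at most $3\theta_l\log_2(1+L'/K)$. Level $l$ therefore costs at most

$$C(l+1)\theta_l\lambda_l\{KM\log(1+L'/K)+L'B\log M\}.$$

Summing with (A5) proves (A3). $\square$

**Proof of the upper bound.** *Parameters.* By (C2), $L\le\frac32\log p$, so we may assume $n\ge C_1N$. Together with $L/K\le\sqrt m$, this gives $1\le b_0\le Km/L$. Hence $1\le b_t\le Km$ and $2^{-t}b_0\le b_t\le2^tb_0$. Every stage has $L_t\le C\log p$.

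*Cells.* A cell of probability above $1/m$ contains one of the $2m$ equal intervals of the quantile scale. That interval has at least $2t_0$ expected entries among those sorted, but the cell contains at most $t_0$. By (A1), the cells of a given predictor are good except with probability $2me^{-t_0/4}\le e^{-L}/10$.

Step 1 costs at most $CmL\log^2(1/\varepsilon)$ per predictor. By (A2), this is at most $C\varepsilon^{-2}\sqrt{mL}\le C\Psi$. Also by (A2), the first part has enough rows.

*Supply of rows.* The definition of $b_t$ gives

$$b_t^{-1/2}\le2^{-t/2}b_0^{-1/2}+\{2^tL/(Km)\}^{1/2},\qquad b_t^{1/2}\le1+\{Km/(2^tL)\}^{1/2}.$$

Summing (A4) over the stages bounds the mean demand per class by $C(n/C_1+n^*)/K$. Choose first $C_1$ and then $n/n^*$ large enough that this is at most $c_1n/(48K)$. By (A1), every demand is below $c_1n/(8K)$ and every supply is above it, except with probability $3Ke^{-cn/K}$. This probability is at most $e^{-L}/4$, because (A2) gives $n/K\ge mL\varepsilon^{-\eta/2}$.

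*Errors.* An active predictor is lost with probability at most $e^{-L}/10+\sum_te^{-L_t}\le e^{-L}/2$. A null predictor survives the last stage with probability at most $\delta/(4p)$. Including the chance of running out of rows, the total error probability is at most $\delta$.

*Cost.* Substituting $b_0$ into (A3) bounds the cost of stage zero by $C\Psi$. Stage $t$ then costs at most $C4^t\Psi$ per surviving predictor. This bound holds conditionally on the past, because each stage uses fresh rows. A null predictor reaches stage $t\ge1$ with probability at most $e^{-L_{t-1}}$. The total expected cost is at most

$$Cp\Psi\Big(1+\sum_{t\ge1}4^te^{-L_{t-1}}\Big)+Cs\Psi\log^2p\le Cp\Psi.\qquad\square$$

### A.4. Lower Bounds in Theorem 3

Take $\pi_k=1/K$ and first consider one predictor. Under $P_0$ it is uniform and independent of $Y$. For smooth $f$ and a partition with intervals of length at most $1/m$,

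$$\sum_I\Big|\int_If\Big|\ge\|f\|_1-\|f'\|_1/m. \tag{A6}$$

Fix a nonzero $C^\infty$ function $\psi$, supported inside $(0,1)$, with $|\psi|\le1$ and $\psi(1-x)=-\psi(x)$. Let $M'$ be the largest power of two not exceeding $m\|\psi\|_1/(2\|\psi'\|_1)$. Put $a=12\varepsilon/\|\psi\|_1\le1/2$.

Form $K'=\lfloor K/2\rfloor$ pairs of classes, leaving any remaining class uniform. Let $r$ be the least power of two that is at least $\max(2,16L/K')$. Then $r\asymp1+L/K$, and $r\le M'$ by (C3). Divide $(0,1)$ into $M'$ equal cells and into $r$ equal strips. A *site* is a class pair together with a cell. A *unit* is a class pair together with a strip.

Switch each unit on independently with probability $1/2$, and give each site an independent fair sign $\sigma$. If a site has cell $(b/M',(b+1)/M')$ and its unit is on, its two classes have densities

$$1\pm a\sigma\psi(M'\tau-b)$$

on that cell. Elsewhere the densities equal one. The marginal law stays uniform. Let $\bar P$ be the resulting mixture law of the sample.

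If at least a quarter of the units are on, (A6) gives $\Delta_m\ge(K'/K)a\|\psi\|_1/4\ge\varepsilon$. Let $\Pi$ be the prior conditioned on this event. By Hoeffding's inequality, the event fails with probability at most $e^{-K'r/8}\le e^{-2L}$.

**Lemma A4.** *Assume (C3), $L\ge\log20$ and $n\ge N$. Let a procedure make $T$ expected comparisons or quantile queries under $P_0$. Suppose that it determines an event $\mathcal B$ with $P_0(\mathcal B)\ge1/2$ and $P_\Pi(\mathcal B)\le\frac32e^{-L}$. Then $T\ge c\Psi$.*

**Proof.** Replace the procedure by the digit procedure of Theorem 1, which reads at most $9T$ expected digits. All expectations below are under $P_0$. Call an observation *placed* once $\log_2r$ of its digits have been read, and *located* once $\log_2M'$ have been read.

*The likelihood ratio.* Reveal at the start the seed, all labels and the cells of all observations. Reveal the position of an observation within its cell when it becomes located. The next observation to be located is determined by what has been revealed. Each newly revealed position is therefore conditionally uniform.

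Let $\mathcal F$ be the final $\sigma$-field, and let $\mathrm{KL}$ be the divergence $\mathrm{KL}(P_0\|\bar P)$ on $\mathcal F$. Since $\mathcal B\in\mathcal F$ and $\bar P(\mathcal B)\le2e^{-L}$, data processing gives

$$\mathrm{KL}\ge\tfrac12(L-\log2)-\log2\ge L/8. \tag{A7}$$

Let $\ell_e$ be the number of located observations at site $e$. In order of location, let $z_{e1},z_{e2},\dots$ be their values of $\pm a\psi$, with the sign determined by the class. These values are conditionally symmetric and bounded by $a$. Put

$$\Lambda_e(t)=\tfrac12\prod_{i\le t}(1+z_{ei})+\tfrac12\prod_{i\le t}(1-z_{ei}).$$

Unrevealed positions integrate out because $\int\psi=0$. Hence

$$\frac{d\bar P}{dP_0}\Big|_{\mathcal F}=\prod_{\text{units }u}\frac{1+\Lambda_u}2,\qquad \Lambda_u=\prod_{e\in u}\Lambda_e(\ell_e).$$

*Truncation.* Fix an integer $v\ge2\log_2(KM')$. Let $W_e(t)=\sum_{i\le t}\operatorname{artanh}z_{ei}$. Then

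$$\Lambda_e(t+1)/\Lambda_e(t)=1+z_{e,t+1}\tanh W_e(t).$$

This ratio has conditional mean one. By symmetry, its negative logarithm has conditional mean at most $a^2W_e(t)^2$. The increments of $W_e$ are martingale differences with squares at most $2a^2$, so $EW_e(t\wedge\ell_e)^2\le2a^2E\ell_e$. Consequently,

$$-E\log\Lambda_e(v\wedge\ell_e)\le a^2\sum_{t=0}^{v-1}EW_e(t\wedge\ell_e)^2\le2a^4vE\ell_e. \tag{A8}$$

Put $\widetilde\Lambda_u=\prod_{e\in u}\Lambda_e(v\wedge\ell_e)$ and $\kappa_u=-E\log\widetilde\Lambda_u$. This product is the final value of a martingale with at most $n$ steps, so $E\widetilde\Lambda_u=1$. Thus $\kappa_u=E\phi(\widetilde\Lambda_u)$, where $\phi(x)=x-1-\log x\ge0$.

Let $\mathcal S_u$ be the event that $\ell_e>v$ for some $e\in u$. Since $\log x\le1+\phi(x)$,

$$E(\log\widetilde\Lambda_u;\mathcal S_u)\le P_0(\mathcal S_u)+\kappa_u.$$

Bound $(1+\Lambda_u)/2$ below by $1/2$ on $\mathcal S_u$, and by $\widetilde\Lambda_u^{1/2}$ off it. The unit then contributes at most $\kappa_u+2P_0(\mathcal S_u)$ to $\mathrm{KL}$. Since $\sum_eE\ell_e\le9T/\log_2M'$, (A7) and (A8) yield

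$$\frac L8\le\frac{18a^4vT}{\log_2M'}+2\sum_uP_0(\mathcal S_u). \tag{A9}$$

We apply (A9) with two choices of $v$. Both exceed $c\varepsilon^{-\eta/2}$, so both are admissible by (A2). For either choice, $2K'M'2^{-v}\le L/16$.

*First choice.* Take $v=\lceil12n/(KM')\rceil$. The total number of observations at a site is binomial with mean at most $v/6$. By (A1), $\sum_uP_0(\mathcal S_u)\le K'M'2^{-v}$. Then (A9) gives

$$T\ge\frac{cL\log M'}{a^4v}\ge\frac{cN^2\log m}n.$$

*Second choice.* Take $v=\lceil a^{-2}\{r\log M'/(M'\log r)\}^{1/2}\rceil$ and $w=vM'/(6r)$. When an observation becomes placed, its later digits are unread. They are independent of all digits read so far and of the full values of the observations placed earlier. The successive observations placed in a unit therefore occupy independent uniform cells of its strip. If fewer than $\lfloor w\rfloor$ are placed, extend the sequence by independent draws.

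Among the first $\lfloor w\rfloor$ terms, the count at a site is binomial with mean at most $v/6$. The expected total number of placed observations is at most $9T/\log_2r$. Markov's inequality and (A1) give

$$\sum_uP_0(\mathcal S_u)\le\frac{9T}{w\log_2r}+K'M'2^{-v}.$$

Substituting into (A9),

$$\frac L{16}\le\frac{18a^4vT}{\log_2M'}+\frac{108rT}{vM'\log_2r}\le CTa^2\Big(\frac r{M'\log M'\log r}\Big)^{1/2}.$$

Since $r\ge2$ and $r\asymp1+L/K$, we have $L(\log r)/r\asymp K\log(1+L/K)$. Therefore $T\ge cN\sqrt{\log m\log(1+L/K)}$. The two choices together prove the lemma. $\square$

**Proof of the lower bound in (2).** We allow failure probability $3\delta/2$, for use in Corollary 3. Let the procedure have worst-case expected cost $pT$.

Choose a uniformly random list of $s$ distinct predictors, and call its last member $j$. Give the first $s-1$ members independent laws drawn from $\Pi$. Make the unlisted predictors null, and make all predictors conditionally independent given $Y$. Regard the list and all predictors other than $j$ as free information, generated from the labels and a seed. Let $\mathcal B$ be the event that $j$ is discarded and the other listed predictors are retained.

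If $j$ is null, it is uniform among the $p-s+1$ null predictors, given the data and the other members of the list. It receives at most $pT/(p-s+1)\le2T$ expected queries. By (C2),

$$P_0(\mathcal B)\ge\Big(1-\frac{3\delta}2\Big)\Big(1-\frac d{p-s+1}\Big)\ge\frac12.$$

If the law of $j$ is drawn from $\Pi$, the $s$ listed predictors are exchangeable. The events that a particular one is the only one missed are disjoint. Hence $P_\Pi(\mathcal B)\le3\delta/(2s)=\frac32e^{-L}$, and Lemma A4 gives $T\ge c\Psi$. $\square$

**Proof of Theorem 3(1).** Switch all units on, and call the resulting mixture $P_1$. For independent sign vectors $\sigma,\sigma'$,

$$E_0\Big(\frac{dP_1}{dP_0}\Big)^2=E\Big(1+\frac{2a^2\|\psi\|_2^2}{KM'}\sum_e\sigma_e\sigma'_e\Big)^n\le\exp\min\Big(na^2,\frac{n^2a^4}{KM'}\Big).$$

So $\mathrm{KL}(P_1\|P_0)$ is at most this minimum. When all predictors are independent and null, some $j$ satisfies $P(j\in\widehat{\mathcal A},|\widehat{\mathcal A}|\le d)\le d/p\le p^{-1/2}$. When only $j$ is changed to $P_1$, a sure procedure gives this event probability at least $19/20$. Data processing forces

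$$\mathrm{KL}(P_1\|P_0)\ge\tfrac{19}{40}\log p-\log2\ge\tfrac15\log p.$$

Hence $n\ge cn^*$. $\square$

### A.5. The Corollaries

**Proof of Corollary 1.** Here $N/n\asymp\sqrt{L/\log p}$. With $y=L\log m/\log p$, (2) becomes

$$T^*(n)/n\asymp y+\sqrt{y\log(1+L/K)}.$$

This is bounded exactly when $y\log(2+L/K)$ is bounded. $\square$

**Proof of Corollary 2.** Set $f=g-1$ and $L=\log20$. Since $\beta>1/4$, (C3) holds for $m\asymp\varepsilon^{-1/\beta}$ and small $\varepsilon$.

If $\beta\le1$, averaging on intervals of length at most $1/m$ changes $f$ by at most $m^{-\beta}$. If $\beta>1$, use Taylor approximation on intervals of length $w$ and the equivalence of norms on polynomials of fixed degree. This gives

$$\|f'\|_1\le C(\|f\|_1/w+w^{\beta-1}).$$

Take $w\asymp\varepsilon^{1/\beta}$ and apply (A6). In both cases, $\|f\|_1\ge\varepsilon$ implies $\Delta_m\ge\varepsilon/2$ for $m=\lceil C\varepsilon^{-1/\beta}\rceil$. By Appendix A.3, Step 1 and stage zero, run with $\varepsilon/2$, require only $n\ge CN$. They give a test with errors at most $1/20$ and cost at most $C\Psi$.

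For the lower bound, take $m=\lfloor c\varepsilon^{-1/\beta}\rfloor$. Under $\Pi$, $f$ has Hölder norm at most $Ca(M')^\beta\le1$, and $\|f\|_1\ge\varepsilon$. Apply Lemma A4 to the event of acceptance. In both bounds, $N\asymp N_\beta$ and $\log m\asymp\log N_\beta$. Solving for $\varepsilon$ gives the separation rates. $\square$

**Proof of Corollary 3.** Let a sure procedure have expected cost at most $pT$. Stop it after $8pT/\delta$ questions, which adds at most $\delta/8$ to its error. For each seed, it can now use only finitely many listed functions. A fixed finite sublist therefore suffices for all seeds outside an event of probability $\delta/8$. Stop immediately on that event.

Each function in the sublist is continuous on a comeager set. Mycielski's theorem [25, Theorem 19.1] gives a Cantor set whose tuples of distinct points lie in all these comeager sets. On such tuples the functions are locally constant.

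Choose $Q\ge8pn^2/\delta$. By Ramsey's theorem, the Cantor set contains $x_1<\dots<x_Q$ on which every function in the sublist depends only on the order of its distinct arguments. The same holds for arguments from different members of sufficiently small disjoint neighborhoods of these points in the Cantor set. Put an atomless law on each neighborhood, and let $\varphi$ be the quantile function of their equal mixture.

Replacing each $X_{ij}$ by $\varphi(U_{ij})$ preserves the model. Except with probability $pn^2/Q\le\delta/8$, no two entries of a predictor share a neighborhood. Every question is then answered by the order of its arguments, which costs at most $k_0^2$ comparisons.

Answering all questions by this rule defines a comparison procedure with error at most $3\delta/2$ and expected cost at most $2k_0^2pT$. Appendix A.4 applies to it. The argument for Corollary 2 is the same, with $p=1$ and $\delta=1/20$. $\square$
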